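# Stopping Is Cheaper Than Being Right: Instance-Optimal Stopping Time Distributions in Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed confidence algorithm for best arm identification stops at a random time. Balagopalan et al. (2025) showed that this time can have an exponential tail on the scale of the usual complexity $H_2$. We ask what the best possible distribution is, and we answer for every Gaussian instance, up to a factor $\log K$ and an iterated logarithm. First, we give an explicit formula for the number of samples needed to err with probability at most $\delta$ and to have stopped with probability at least $1-\beta$. It lower bounds every $\delta$-correct algorithm, even one that is told the means up to relabeling. Second, one algorithm attains the formula for all instances and all $\beta$ at once. Up to the factors above, its stopping time is therefore no larger than that of any competitor at every quantile from the median up. The factor $\log K$ is necessary. The formula shows that $H_2$ is not the scale of the tail: the true scale can be smaller by a factor of order $K^{1/3}$, and never by more. The formula and the algorithm extend to top-$k$ identification.

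## 1. Introduction

In fixed confidence best arm identification, a learner samples $K$ arms until it can name the best one with error probability at most $\delta$. Its cost is the stopping time $\tau$. Most of the theory concerns the mean of $\tau$ or its $(1-\delta)$-quantile.

Balagopalan et al. (2025) pointed out how little these summaries say about long runs. They observed that an experimenter may tolerate a moderate error probability $\delta$ while needing a far smaller probability $\beta$ of overrunning the budget. Their algorithms FC-DSH and BrakeBooster stop within $\tilde O(H_2\ln(1/\delta)+H_2\ln(1/\beta))$ samples with probability $1-\beta$, for all $\beta$ at once. Here $\mu_1>\mu_2\ge\dots\ge\mu_K$ are the means and $H_2=\max_{n\ge2}n/(\mu_1-\mu_n)^2$. The first term is necessary. To our knowledge, no matching lower bound was known for the second.

The second term turns out not to be necessary. Suppose noise makes the best arm look poor. An algorithm may then certify the runner-up and stop on time. This is an error, paid for out of $\delta$, but it is not a delay. To cause a delay, the noise must keep hiding arms until the remaining instance is hard or nearly tied. That can be much less likely than hiding one arm.

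To quantify this, let $H^{(r)}$ be the value of $H_2$ for the arms $r,\dots,K$, and define

$$
\mathcal T=\max_{1\le r<K}\ \min\left\{H^{(r)}\ln\frac1\delta+\frac{\ln(1/\beta)}{(\mu_r-\mu_{r+1})^2},\ \ \frac{\ln(1/\beta)}{\sum_{i<r}1/H^{(i)}}\right\}. \tag{1}
$$

Our contributions are as follows.

- **A lower bound for every instance and quantile.** Under a random labeling of the arms, every $\delta$-correct algorithm needs $\Omega(\mathcal T)$ samples to have stopped with probability $1-\beta$ (Theorem 2.5).
- **One algorithm that competes with all others in distribution.** A halving algorithm attains $\mathcal T$ up to $O(\log K)$ and an iterated logarithm, without knowing $\beta$ or the instance (Theorems 3.2 and 4.1). No algorithm achieves a factor $o(\log K)$ (Theorem 4.2).
- **A new complexity for the tail.** The coefficient of $\ln(1/\beta)$ as $\beta\to0$ lies between $H_2/(6K^{1/3})$ and $H_2$. It is polynomially smaller than $H_2$ even on standard benchmark instances (Proposition 4.3).

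We prove the upper and lower bounds for top-$k$ identification, of which best arm identification is the case $k=1$.

**Table 1.** Bounds on the $(1-\beta)$-quantile of $\tau$ for $k=1$. Here $L=\ln(1/\delta)$ and $B=\ln(1/\beta)$. The staircase instance is defined in Proposition 4.3.

| | General instance | Staircase instance |
|---|---|---|
| LUCB1 (Kalyanakrishnan et al., 2012) | $\tilde O(H_2L+\sqrt{\delta/\beta})$ | $\tilde O(KL+\sqrt{\delta/\beta})$ |
| FC-DSH, BrakeBooster (Balagopalan et al., 2025) | $\tilde O(H_2L+H_2B)$ | $\tilde O(KL+KB)$ |
| Upper bound (Theorem 3.2) | $\tilde O(\mathcal T)$ | $\tilde O(KL+K^{2/3}B)$ |
| Lower bound (Theorem 2.5) | $\Omega(\mathcal T)$ | $\Omega(KL+K^{2/3}B)$ |

## 2. Problem Definition and Preliminaries

There are $K\ge2$ arms with independent 1-sub-Gaussian rewards, and $1\le k<K$ is given. An instance is *valid* if its $k$-th largest mean exceeds its $(k+1)$-th. It is *Gaussian* if all rewards are normal with unit variance. An algorithm pulls arms adaptively, stops after $\tau\in\{0,1,\dots,\infty\}$ pulls, and returns $k$ arms.

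**Definition 2.1 ($\delta$-correct).** An algorithm is $\delta$-correct if, on every valid Gaussian instance, it stops and returns a set other than the top $k$ with probability at most $\delta$.

Our own algorithm has this property on all valid sub-Gaussian instances.

For the analysis, we number the arms so that $\mu_1\ge\dots\ge\mu_k>\mu_{k+1}\ge\dots\ge\mu_K$. We evaluate algorithms on instances with $\mu_1-\mu_K\le1$; this only serves to absorb the cost of the first few pulls of each arm. Throughout, $\delta\in(0,0.1]$, $\beta\in(0,1/2]$, $L=\ln(1/\delta)$ and $B=\ln(1/\beta)$.

Let $\bar{\mathbb P}_\mu$ be the law of a run in which the arms are first relabeled uniformly at random. This is the usual benchmark for instance optimality (Chen and Li, 2016). It allows an algorithm to be tuned to the means but not to their labels.

**Definition 2.2 (Quantile sample complexity).** For an algorithm $\mathcal A$, let
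$$Q_{\mathcal A}(\beta)=\inf\{t\ge0:\bar{\mathbb P}_\mu(\tau(\mathcal A)>t)\le\beta\}.$$

A *list* is a vector $x$ with $x_1>x_2\ge\dots\ge x_p$ and $p\ge2$. For $1\le r<p$, with the conventions $1/0=\infty$ and $1/\infty=0$, put

$$
g_r=x_r-x_{r+1},\qquad H^{(r)}=\max_{r<n\le p}\frac{n-r+1}{(x_r-x_n)^2},\qquad c_r=\sum_{i<r}\frac1{H^{(i)}}.
$$

An instance has a *lower list* $(\mu_k,\mu_{k+1},\dots,\mu_K)$ and an *upper list* $(-\mu_{k+1},-\mu_k,\dots,-\mu_1)$.

**Definition 2.3 (Tail profile).** With all outer maxima and minima taken over both lists and all $r$, define

$$
\Gamma(h)=\min\left(c_r+g_r^2\,\mathbf 1\{H^{(r)}\le h\}\right),\qquad
\mathcal T(L,B)=\max\,\min\left\{H^{(r)}L+\frac B{g_r^2},\ \frac B{c_r}\right\},
$$

$$
H=\max H^{(1)},\qquad G=\max\frac1{c_r+g_r^2}.
$$

We write $\Gamma_x$ for the minimum over a single list $x$.

For $k=1$ the upper list never matters, so $H=H_2$ and $\mathcal T$ is given by (1).

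The quantity $c_r$ is the information cost, per sample, of hiding the first $r-1$ arms of the list among the others. If the remaining arms are too hard to resolve by time $t$, this already delays the algorithm. Otherwise the noise must pay $g_r^2$ more to tie the two leaders. The cheapest way to cause a delay thus has rate $\Gamma(t/L)$.

**Proposition 2.4.**

1. $\Gamma$ is nondecreasing. It is $0$ for $h<H$, at least $1/H$ for $h\ge H$, and equal to $1/G$ for all large $h$.
2. If $t\ge\mathcal T(L,B)$, then $t\,\Gamma(t/L)\ge B$. If $t\,\Gamma(t/L)\ge B$, then $t\ge\mathcal T(L,B)/3$.
3. $HL\le\mathcal T(L,B)\le H(L+B)$.

*Proof.* In each list, $c_1=0$, $g_1^2\ge2/H^{(1)}$, and $c_r\ge1/H^{(1)}$ for $r\ge2$. Also, $H^{(r)}=\infty$ only if $g_r=0$. These facts give (1) and (3).

If $t\ge\mathcal T$, then each $r$ satisfies either $tc_r\ge B$, or both $H^{(r)}\le t/L$ and $tg_r^2\ge B$. Conversely, if $t\Gamma(t/L)\ge B$, then each $r$ satisfies either $B/c_r\le2t$, or both $H^{(r)}L\le t$ and $B/g_r^2\le2t$. This gives (2). ∎

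**Theorem 2.5 (Lower bound).** For every $\delta$-correct algorithm $\mathcal A$, every valid Gaussian instance and every $t>0$,

$$
\bar{\mathbb P}_\mu(\tau>t)\ \ge\ \frac14\exp\left(-32\,t\,\Gamma(12t/L)\right).
$$

Moreover, $Q_{\mathcal A}(\beta)\ge\mathcal T(L,B)/192$ for every $\beta$.

The proof constructs a hard instance $\lambda$ and a random relabeling of $\mu$ whose mean squared distance from $\lambda$ is $O(\Gamma)$ in *every* coordinate. No allocation of samples can then separate the two at a higher rate. The difficulty is that an algorithm that knows the means can look for the surplus arms that hiding creates. We spread this surplus along random chains through nested clusters of arms, so that the costs of hiding different arms only add. The remaining proofs are in the appendix unless given in place.

## 3. Fixed-Confidence Doubling Two-Sided Halving (FC-DTH)

FC-DTH runs in phases with doubling budgets. Within a phase, it keeps a window of arms around the empirical boundary of the top $k$ and halves the window at each stage. Arms above the window are accepted, and arms below it are rejected.

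Let $d=\lceil\log_2K\rceil+1$. For phase $m$, set

$$
S_m=2^{m+d-2},\qquad \Lambda_m=\ln\frac{8kdm^2}\delta.
$$

> **Algorithm 1: FC-DTH**
>
> **Input:** $K$, $k$, $\delta$.
>
> For phase $m=1,2,\dots$:
>
> 1. Make all arms active and set the quota $q=k$.
> 2. For stage $n=2^{d-1},2^{d-2},\dots,2,1$:
>    - Pull each active arm $S_m/n$ times. Rank the active arms by their empirical means $\hat\mu_i$ in this stage, best first, breaking ties arbitrarily.
>    - Accept the arms of rank at most $q-\lfloor n/2\rfloor$. Reject those of rank greater than $q+\lfloor n/2\rfloor$.
>    - Give each such arm the interval $[\hat\mu_i-b_n,\hat\mu_i+b_n]$, where $b_n=\sqrt{2n\Lambda_m/S_m}$, and deactivate it.
>    - Reduce $q$ by the number of arms just accepted.
> 3. If every accepted arm's interval lies strictly above every rejected arm's interval, stop and return the accepted arms.

For $k=1$, this is FC-DSH of Balagopalan et al. (2025), up to rounding and a narrower confidence width. The improvement for $k=1$ therefore comes mainly from the analysis.

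By induction, stage $n$ starts with an active set $A$ satisfying $1\le q\le n$ and $1\le|A|-q\le n$. Hence each phase accepts exactly $k$ arms and rejects the rest. Each stage uses at most $2S_m$ samples, so the first $m$ phases use at most $4dS_m$.

**Theorem 3.1 (Correctness).** On every valid 1-sub-Gaussian instance, FC-DTH returns a wrong set with probability at most $\delta$.

**Theorem 3.2 (Stopping time distribution).** On every valid 1-sub-Gaussian instance, under every labeling, and for every $m\ge1$,

$$
\mathbb P(\tau>4dS_m)\le\exp\left(-2^{-10}\,S_m\,\Gamma\!\left(\frac{S_m}{2^{15}\Lambda_m}\right)\right). \tag{2}
$$

Consequently, for every $\beta$, with $T=\mathcal T(L,B)$,

$$
Q_{\text{FC-DTH}}(\beta)\le2^{21}\,d\;\mathcal T\big(L+\ln(k\ln T),\,B\big). \tag{3}
$$

We have not optimized the constants.

The earlier analysis of FC-DSH counts every phase that loses the best arm as a failure to stop, which limits its rate to order $1/H_2$. We show instead that a phase can stop after losing several leading arms. If $\Gamma$ is large, the boundary is surrounded by a core of well-separated arms, and a stop can be certified anywhere in that core. Moving the boundary out of the core requires many separate large deviations, whose costs add up to order $\Gamma$.

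## 4. Optimality in Distribution

Write $\tau^\star$ for the stopping time of FC-DTH.

**Theorem 4.1 (One algorithm competes with all others).** There is an absolute constant $C$ with the following property. Let $\mathcal A$ be any $\delta$-correct algorithm and $\mu$ any valid Gaussian instance. For every $t$ with $\bar{\mathbb P}_\mu(\tau(\mathcal A)>t)\le1/2$,

$$
\mathbb P_\mu\big(\tau^\star>\psi(t)\big)\le\bar{\mathbb P}_\mu\big(\tau(\mathcal A)>t\big),
\qquad
\psi(t)=C\,t\ln K\left(1+\frac{\ln(k\ln3t)}{\ln(1/\delta)}\right).
$$

*Proof.* Let $\beta=\bar{\mathbb P}_\mu(\tau(\mathcal A)>t)$ and $T=\mathcal T(L,B)$. Theorem 2.5 gives $\beta>0$ and $t\ge Q_{\mathcal A}(\beta)\ge T/192$. Since $Q_{\mathcal A}(\beta)$ is a positive integer, $t\ge1$. Thus $\ln T\le\ln(192t)\le5\ln(3t)$, and

$$L':=L+\ln(k\ln T)\le2L+\ln(k\ln3t).$$

Now apply (3), which holds under every labeling, and use $\mathcal T(L',B)\le(L'/L)\,T$. ∎

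The competitor may depend on both $t$ and the set of means. For $k=1$, we have $\psi(t)=O(t\log K)$ for all $t\le e^{1/\delta}$. Integrating over quantiles gives $\mathbb E f(\tau^\star)\le2\,\bar{\mathbb E}f(\psi(\tau(\mathcal A)))$ for every nondecreasing $f\ge0$. So the same algorithm is also competitive for every moment of the stopping time.

An iterated logarithm is already needed for the mean with two arms (Farrell, 1964). The factor $\log K$ is needed too.

**Theorem 4.2 (The logarithm is necessary).** Let $k=1$ and $K\ge3$. For every $\delta$-correct $\mathcal A$, there are a Gaussian instance, a level $\beta$ and a $\delta$-correct $\mathcal A'$ such that

$$
Q_{\mathcal A}(\beta)=\Omega(\log K)\cdot Q_{\mathcal A'}(\beta),\qquad Q_{\mathcal A'}(\beta)=O\big(K^2\ln(K/\delta)\big).
$$

When $\delta\le1/\ln K$, the parenthesis in $\psi$ is $O(1)$ at this horizon. Theorems 4.1 and 4.2 then match up to an absolute constant.

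Finally, letting $t\to\infty$ in Theorems 2.5 and 3.2 shows that the best exponential decay rate on a given instance lies between $\Omega(1/(G\log K))$ and $32/G$. The scale of the tail is therefore $G$.

**Proposition 4.3 (The scale of the tail).** Let $k=1$.

1. Every instance satisfies $H_2/(6K^{1/3})\le G\le H_2$.
2. *Staircase.* Let $K=m^3$ with $m\ge2$. Let $\mu_i=1-\frac{i-1}{2m}$ for $i\le m$ and $\mu_i=0$ otherwise. Then $\mathcal T=\Theta(KL+K^{2/3}B)$.
3. *Polynomial gaps* (Jamieson et al., 2013). Fix $\alpha\in(0,1/2)$ and let $\mu_i=1-(\frac{i-1}K)^\alpha$. Then $\mathcal T=\Theta_\alpha(KL+K^{2/(3-2\alpha)}B)$.
4. There are instances and levels $\beta$ with $\mathcal T=\Omega(K^{1/6})\cdot(H_2L+GB)$.

Item 4 shows that (1) cannot in general be replaced by the sum of a term linear in $\ln(1/\delta)$ and a term linear in $\ln(1/\beta)$.

## 5. Related Work

The expected sample complexity is now well understood. Garivier and Kaufmann (2016) determine it as $\delta\to0$. Aronow et al. (2026) determine the instance-wise optimum up to constants, proving the gap-entropy conjecture of Chen and Li (2016); see also Yao et al. (2026). Chen et al. (2017) give nearly instance-optimal bounds for top-$k$ identification. For $k=1$, these results are sharper than ours for the mean. None of them determines the far quantiles.

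On the tail of $\tau$, Kalyanakrishnan et al. (2012) prove a polynomial bound. The closest work is Balagopalan et al. (2025), from which we take the question, the separation of $\beta$ from $\delta$, and the idea of certifying doubled runs of Sequential Halving (Karnin et al., 2013). Their lower bounds concern two particular algorithms, whereas Theorem 2.5 concerns all algorithms. Balagopalan et al. (2026) use related boosting ideas to obtain fixed budget guarantees. Tails have also been studied for regret (Fan and Glynn, 2021) and for binary hypothesis testing (Lalitha and Javidi, 2016).

Several of our tools come from the fixed budget setting. Audibert et al. (2010) prove a lower bound of scale $H_2$ by replacing the best arm and shifting the others along a chain. Lemma A.2 develops this idea to hide many arms at once. Theorem 4.2 adapts the instance family of Carpentier and Locatelli (2016). Removing arms on both sides of the boundary goes back to Bubeck et al. (2013).

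Katz-Samuels and Jamieson (2020) and Zhao et al. (2023) show that having many good arms makes it easier to *find* one without verification. Our results show that a related effect governs the tail of *verified, exact* identification, where the spacing between the good arms also matters.

## 6. Conclusion

Formula (1) describes the best stopping time distribution on each instance, from the median up and within logarithmic factors. One halving algorithm attains it, and for best arm identification its logarithmic overhead is the least possible.

Three questions remain. First, our bounds leave a logarithmic gap for an algorithm tuned to a single instance; closing it would extend the gap-entropy theorem to all quantiles. Second, we do not know whether the $\ln k$ term in Theorem 4.1 is needed. Third, FC-DTH discards samples between stages, and it would be useful to know whether a fully sequential rule has the same guarantee.

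## References

- Aronow, P. M., Kallus, N., and Lopatto, P. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
- Audibert, J.-Y., Bubeck, S., and Munos, R. Best arm identification in multi-armed bandits. COLT, 2010.
- Balagopalan, K., Nguyen, T. N., Zhao, Y., and Jun, K.-S. Fixing the loose brake: Exponential-tailed stopping time in best arm identification. ICML, 2025.
- Balagopalan, K., Li, Y., Zhao, Y., Nguyen, T., Daitche, A., Nassif, H., and Jun, K.-S. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972, 2026.
- Bubeck, S., Wang, T., and Viswanathan, N. Multiple identifications in multi-armed bandits. ICML, 2013.
- Carpentier, A. and Locatelli, A. Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT, 2016.
- Chen, L. and Li, J. Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. COLT, 2016.
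- Chen, L., Li, J., and Qiao, M. Nearly instance optimal sample complexity bounds for top-k arm selection. AISTATS, 2017.
- Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
- Fan, L. and Glynn, P. W. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
- Farrell, R. H. Asymptotic behavior of expected sample size in certain one sided tests. Annals of Mathematical Statistics, 1964.
- Garivier, A. and Kaufmann, E. Optimal best arm identification with fixed confidence. COLT, 2016.
- Jamieson, K., Malloy, M., Nowak, R., and Bubeck, S. On finding the largest mean among many. arXiv preprint, 2013.
- Kalyanakrishnan, S., Tewari, A., Auer, P., and Stone, P. PAC subset selection in stochastic multi-armed bandits. ICML, 2012.
- Karnin, Z., Koren, T., and Somekh, O. Almost optimal exploration in multi-armed bandits. ICML, 2013.
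- Katz-Samuels, J. and Jamieson, K. The true sample complexity of identifying good arms. AISTATS, 2020.
- Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
- Lalitha, A. and Javidi, T. Reliability of sequential hypothesis testing can be achieved by an almost-fixed-length test. arXiv:1605.04851, 2016.
- Yao, J., Zhao, J., and Zhou, X. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
- Zhao, Y., Stephens, C. J., Szepesvári, C., and Jun, K.-S. Revisiting simple regret: Fast rates for returning a good arm. ICML, 2023.

# Appendix

## A. Lower Bounds

We make two reductions.

*Symmetrization.* Let the algorithm relabel the arms uniformly at random before it starts. It remains $\delta$-correct, and under every labeling of $\mu$ its stopping time has the law that the original had under $\bar{\mathbb P}_\mu$. It therefore suffices to exhibit one bad labeling.

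*Reflection.* Negating all rewards and complementing the output turns top-$k$ identification into top-$(K-k)$ identification and exchanges the two lists. It therefore suffices to treat the lower list.

Fix a horizon $t$. Let $N_j$ be the expected number of pulls of arm $j$ up to time $\tau\wedge\lfloor t\rfloor$ under Gaussian means $\lambda$, so that $\sum_jN_j\le t$. For any other means $\lambda'$ and any event $E$ determined by that time, Lemma 1 of Kaufmann et al. (2016) gives

$$
\frac12\sum_jN_j(\lambda_j-\lambda'_j)^2\ \ge\ \mathrm{kl}\big(\mathbb P_\lambda(E),\mathbb P_{\lambda'}(E)\big)\ \ge\ \mathbb P_\lambda(E)\ln\frac1{\mathbb P_{\lambda'}(E)}-\ln2, \tag{4}
$$

where $\mathrm{kl}$ is the binary relative entropy. In particular, if $\mathbb P_\lambda(\tau>t)\ge1/2$, then

$$
\mathbb P_{\lambda'}(\tau>t)\ge\frac14\exp\Big(-\sum_jN_j(\lambda_j-\lambda'_j)^2\Big). \tag{5}
$$

### A.1. Hard Instances and Disguises

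**Lemma A.1.** Let $\lambda$ be any valid Gaussian instance, and compute $H^{(1)}$ from its lower list. If $t\le H^{(1)}L/12$, then every $\delta$-correct algorithm satisfies $\mathbb P_\lambda(\tau>t)>1/2$.

*Proof.* Sort the arms, and write $H^{(1)}=n/\Delta^2$ with $\Delta=\lambda_k-\lambda_{k+n-1}$ and $n\ge2$. Some $j\in\{k+1,\dots,k+n-1\}$ has $N_j\le t/(n-1)\le2t/n$.

Obtain $\lambda'$ by setting $\lambda'_j=\lambda_k$ and $\lambda'_k=\lambda_k-\eta$, where $\eta>0$. This instance is valid and has a different top-$k$ set. Let $E$ be the event that the algorithm stops by time $t$ and returns $\{1,\dots,k\}$. Then $\mathbb P_{\lambda'}(E)\le\delta$.

If the lemma fails, then $\mathbb P_\lambda(E)\ge1/2-\delta\ge0.4$. Letting $\eta\to0$ in (4) gives
$$L/12\ \ge\ t\Delta^2/n\ \ge\ 0.4L-\ln2,$$
which is false for $L\ge\ln10$. ∎

**Lemma A.2 (Disguise).** Let $x$ be a list of length $p$, let $h>0$, and let $\gamma=\Gamma_x(h)$. There are a vector $x'\in\mathbb R^p$ and a random permutation $\pi$ of $[p]$ such that:

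1. $x'$ has a unique largest entry, this entry is at most $x_1$, and the sorted version of $x'$ has $H^{(1)}>h$;
2. $\mathbb E\,(x'_j-x_{\pi(j)})^2\le32\gamma$ for every $j\in[p]$.

*Proof.* If $\gamma=0$, then $x$ itself has $H^{(1)}>h$, and we take $x'=x$ and $\pi$ the identity. Assume $\gamma>0$.

Let $r$ be the smallest index with $H^{(r)}>h$ or $g_r^2\le16\gamma$. An index attaining $\Gamma_x(h)$ has one of these properties. So $r$ exists, and since $c$ is nondecreasing,

$$
c_r\le\gamma,\qquad g_i^2>16\gamma\quad\text{for all }i<r.
$$

We set $x'_j=x_j$ for $j>r$, and we hide the entries $i<r$ among these.

**Step 1: Choosing where to hide.** For $i<r$, let $n_i$ attain the maximum in $H^{(i)}$. Put $m_i=n_i-i+1$ and $D_i=x_i-x_{n_i}$. Then

$$\sum_{i<r}D_i^2/m_i=c_r\le\gamma.$$

With $f=\min(n_i,r)-i\ge1$, we have $\gamma m_i\ge D_i^2>16\gamma f^2$. If $n_i\le r$, then $m_i=f+1$, which is impossible. Hence $n_i>r$ and

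$$
m_i>16(r-i)^2,\qquad n_i-r=m_i-1-(r-i)\ge m_i/2.
$$

Assign $i$ to the power of two $M$ with $m_i/8<M\le m_i/4$, and to the block
$$\mathcal B_M=\{r+M+1,\dots,r+2M\}.$$
Since $r+2M\le n_i$, all entries of this block lie in $[x_{n_i},x_i]$. Blocks with different $M$ are disjoint, so we can treat each separately.

Fix $M$. Let $I$ be the set of indices assigned to it, and suppose $s=|I|\ge1$. The smallest $i\in I$ has $r-i\ge s$. Thus $16s^2<m_i<8M$, and so $2s\le M$.

The *range* of a set of indices is the difference between its largest and smallest entries. The range $R$ of $\mathcal B_M$ satisfies $R\le D_i$ for every $i\in I$.

**Step 2: Nested clusters.** Put $P_0=\mathcal B_M$. Split $P_{l-1}$ into its first and second halves, and let $P_l$ be a half with the smaller range. Then $|P_l|=2^{-l}M$, and $P_l$ has range at most $2^{-l}R$.

Stop at the largest $J$ with $2^{-J}M\ge s$. We have $J\ge1$ and $2^{-J}<2s/M$. The rings $O_l=P_{l-1}\setminus P_l$, for $1\le l\le J$, are disjoint and have sizes $2^{-l}M\ge s$.

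For $i\in I$, set $x'_i$ equal to a fixed entry of $P_J$. Draw uniformly random injections $\varphi_l:I\to O_l$, and define

$$
\pi(\varphi_1(i))=i,\qquad \pi(\varphi_l(i))=\varphi_{l-1}(i)\ \ (2\le l\le J),\qquad \pi(i)=\varphi_J(i).
$$

These are disjoint cycles. After doing this for every block, let $\pi$ fix all remaining indices.

**Step 3: The cost in each coordinate.** We bound $\mathbb E(x'_j-x_{\pi(j)})^2$ in three cases.

- An index $j\in O_1$ equals $\varphi_1(i)$ with probability $2/M$. Its cost is at most $\frac2M\sum_{i\in I}D_i^2$.
- An index $j\in O_l$ with $l\ge2$ is moved with probability $2^ls/M$, and then $j,\pi(j)\in P_{l-2}$. Its cost is at most $(2^ls/M)(2^{2-l}R)^2\le4sR^2/M$.
- For $j\in I$, both $x'_j$ and $x_{\pi(j)}$ are entries of $P_{J-1}$. The cost is at most $4R^2\cdot2^{-J}\cdot2^{-J}\le4sR^2/M$.

Each of these costs is at most
$$\frac4M\sum_{i\in I}D_i^2\le32\sum_{i\in I}\frac{D_i^2}{m_i}\le32\gamma.$$

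**Step 4: Hardness.** It remains to set $x'_r$. All other entries of $x'$ are at most $x_{r+1}$, and $\pi(r)=r$.

If $g_r^2\le16\gamma$, set $x'_r=x_{r+1}+\eta$, where $0<\eta\le\min(\sqrt\gamma,g_1)$ and $2/\eta^2>h$. Property 1 holds, and the cost in coordinate $r$ is at most $\max(g_r,\eta)^2\le16\gamma$.

Otherwise $g_r>0$ and $H^{(r)}>h$. Set $x'_r=x_r$. Then $x'$ consists of $x_r,\dots,x_p$ and some additional entries below $x_r$. Adding such entries cannot decrease $H^{(1)}$, so property 1 holds again. ∎

### A.2. Proof of Theorem 2.5

Put $h=12t/L$. By reflection, assume that the lower list $x$ attains $\Gamma(h)$. Take $x'$ and $\pi$ from Lemma A.2, and let

$$
\lambda=(\mu_1,\dots,\mu_{k-1},x'),\qquad \mu^\pi=(\mu_1,\dots,\mu_{k-1},x_{\pi(1)},\dots,x_{\pi(p)}).
$$

By property 1, $\lambda$ is valid and its lower list is the sorted version of $x'$. Lemma A.1 gives $\mathbb P_\lambda(\tau>t)>1/2$.

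The counts $N_j$ under $\lambda$ do not depend on $\pi$. By property 2, some value of $\pi$ therefore satisfies $\sum_jN_j(\lambda_j-\mu^\pi_j)^2\le32t\,\Gamma(h)$. Since $\mu^\pi$ is a relabeling of $\mu$, inequality (5) proves the first claim.

For the second claim, suppose first that $B\le\ln16$. Then $\mathcal T\le3HL$ by Proposition 2.4. Lemma A.1, applied to $\mu$ or its reflection, gives $Q_{\mathcal A}(\beta)\ge HL/12\ge\mathcal T/36$.

Now suppose $B>\ln16$, and let $0<t<\mathcal T/192$. Proposition 2.4 gives $64t\,\Gamma(64t/L)<B$. By the first claim and monotonicity of $\Gamma$, we get $\bar{\mathbb P}_\mu(\tau>t)>\sqrt\beta/4>\beta$. ∎

### A.3. Proof of Theorem 4.2

Let $Z=\sum_{j=3}^K1/j$ and $t=K^2Z\ln(K/\delta)$. Define $\lambda_1=\eta$, $\lambda_2=0$, and $\lambda_j=-j/(2K)$ for $j\ge3$. Choose $\eta\in(0,1/(2K)]$ small enough that Lemma A.1 gives $\mathbb P_\lambda(\tau>t)>1/2$.

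Some $j\ge3$ has $N_j\le t/(jZ)$. Obtain $\mu$ from $\lambda$ by changing coordinate $j$ to $+j/(2K)$. By (5),
$$\mathbb P_\mu(\tau>t)\ge\tfrac14(\delta/K)^j.$$
Hence $Q_{\mathcal A}(\beta)>t$ for $\beta=\frac18(\delta/K)^j$.

In $\mu$, the gap $\Delta_i$ of arm $i\ne j$ satisfies $(i+j-2)/(2K)\le\Delta_i\le1$. So all gaps are at least $1/K$, and $\sum_{i\ne j}\Delta_i^{-2}\le4K^2/(j-2)\le12K^2/j$.

Let $\mathcal A'$ be the following version of Successive Elimination (Even-Dar et al., 2006). In round $l$, it draws $\lceil2\cdot4^l\ln(4Kl^2/\beta)\rceil$ fresh samples from each surviving arm. It drops the arms whose empirical mean is more than $2^{1-l}$ below the largest, and it stops when one arm remains.

On any instance, with probability at least $1-\beta$, all estimates in every round $l$ are accurate to within $2^{-l}$. On that event the best arm survives, so $\mathcal A'$ is $\delta$-correct. On the same event, arm $i$ is dropped once $2^{2-l}<\Delta_i$. Therefore, on $\mu$,

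$$
Q_{\mathcal A'}(\beta)=O\Big(\sum_{i\ne j}\Delta_i^{-2}\ln\frac K\beta\Big)=O\Big(K^2\ln\frac K\delta\Big)=O(t/Z).
$$

Since $Z=\Omega(\log K)$, the theorem follows. ∎

## B. Fixed-Confidence Doubling Two-Sided Halving

We define every phase whether or not an earlier one has stopped. Within phase $m$, let $\xi_{i,n}=\hat\mu_i-\mu_i$ be the error of an active arm $i$ in stage $n$. Given the past, the variables $\sqrt{S_m/n}\,\xi_{i,n}$ in that stage are independent and 1-sub-Gaussian.

An acceptance in stage $n$ requires $\lfloor n/2\rfloor<q\le k$. Thus acceptances occur only in stages with $n<2k$, and such stages have at most $q+n\le3k$ active arms.

### B.1. Proof of Correctness

Suppose phase $m$ returns a wrong set. Then some arm $i\le k$ was rejected, some arm $j>k$ was accepted, and the interval of $j$ lies above that of $i$. Since $\mu_i>\mu_j$, one of the following occurred:

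- an arm $i\le k$ had $\xi_{i,n}<-b_n$ in some stage;
- an active arm $j$ had $\xi_{j,n}>b_n$ in a stage with $n<2k$.

Given the past, each stage has at most $4k$ such events, each of probability at most $e^{-\Lambda_m}$. The error probability is at most $\sum_m4kd\,e^{-\Lambda_m}=\sum_m\delta/(2m^2)\le\delta$. ∎

### B.2. Proof of the Tail Bound (2)

**Lemma B.1 (Separated core).** Let $x$ be a list of length $p$, and let $0<\gamma\le\Gamma_x(h)$. There is an $r<p$ such that $H^{(i)}\le h$ and $g_i^2\ge\gamma/2$ for all $i\le r$, and

$$
\sum_{i\le r}\frac1{H^{(i)}}\ge\frac\gamma2,\qquad r\le1+\frac{\gamma h}2.
$$

*Proof.* Take the largest $r<p$ with $c_r<\gamma/2$. For $i\le r$, the inequality $c_i+g_i^2\mathbf 1\{H^{(i)}\le h\}\ge\gamma$ forces $H^{(i)}\le h$ and $g_i^2\ge\gamma/2$. In particular, $(r-1)/h\le c_r<\gamma/2$.

If $r<p-1$, the sum equals $c_{r+1}\ge\gamma/2$. If $r=p-1$, it equals $c_r+g_r^2/2\ge(c_r+g_r^2)/2\ge\gamma/2$. ∎

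Fix a phase, and write

$$
S=S_m,\qquad\Lambda=\Lambda_m,\qquad h=\frac S{2^{15}\Lambda},\qquad\gamma=\Gamma(h),\qquad\varepsilon=\sqrt{\gamma/2}.
$$

If $\gamma=0$, then (2) is trivial. Otherwise Proposition 2.4 gives $\gamma\ge1/H\ge1/h$.

Apply Lemma B.1 to the lower and upper lists, obtaining $r$ and $r'$. Set $z=k+r-1$ and $a=k+2-r'$. Below, $H^{(l)}$ refers to the lower list, whose $l$-th entry is $\mu_{k+l-1}$. The lemma gives

$$
\mu_j-\mu_{j+1}\ge\varepsilon\qquad(a-1\le j\le z). \tag{6}
$$

For each stage $n$, put $w_n=\lceil n/8\rceil$ and $Y_n=\max\{\varepsilon,\sqrt{n/(16h)}\}$. We claim that

$$
\mu_y-\mu_{y+w_n}\ge Y_n\qquad(a-1\le y\le z,\ \ y+w_n\le K). \tag{7}
$$

The bound by $\varepsilon$ follows from (6). For the other bound, consider the $w_n$ unit steps from $y$ to $y+w_n$. Each step starting at an index below $k$ contributes at least $\varepsilon\ge\sqrt{1/(2h)}$. If $w'$ steps remain, they start at $\max(y,k)\le z$, and together they contribute at least $\sqrt{w'/h}$ by Lemma B.1. By subadditivity of the square root, the total is at least $\sqrt{w_n/(2h)}\ge\sqrt{n/(16h)}$.

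Call an active arm $i$ *watched* in stage $n$ if $i\le z$ or $n<2k$. Define

$$
W=\sum_n\ \sum_{i\text{ watched in stage }n}\frac{\xi_{i,n}^2}n\,\mathbf 1\{|\xi_{i,n}|\ge Y_n/2\},
$$

and consider two events:

- $\mathcal E_1$: in every stage $n$, at most $\lfloor n/8\rfloor$ active arms have $|\xi_{i,n}|>Y_n/4$.
- $\mathcal E_2$: $W<\gamma/64$.

The next two lemmas prove (2).

**Lemma B.2.** $\mathbb P(\mathcal E_1^c\cup\mathcal E_2^c)\le e^{-S\gamma/1024}$.

*Proof.* Stage $n$ has at most $2n$ active arms. So there are at most $9^n$ ways to choose $\lfloor n/8\rfloor+1$ of them together with signs for their errors. For each choice, the conditional probability that all these errors exceed $Y_n/4$ in the chosen directions is at most

$$
\exp\Big(-\frac n8\cdot\frac Sn\cdot\frac{Y_n^2}{32}\Big)\le\exp\Big(-\frac{S\gamma}{1024}-4n\Lambda\Big),
$$

where we used $Y_n^2\ge\gamma/4+n/(32h)$. Summing over choices and stages, with $\Lambda\ge1$, gives $\mathbb P(\mathcal E_1^c)\le\frac12e^{-S\gamma/1024}$.

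A centered 1-sub-Gaussian variable $X$ satisfies $\mathbb Ee^{\theta X^2}\le(1-2\theta)^{-1/2}$ for $0\le\theta<1/2$. Taking $\theta=3/8$ gives

$$
\mathbb E\exp\big(\tfrac14X^2\mathbf 1\{|X|\ge u\}\big)\le1+2e^{-u^2/8}.
$$

Apply this to $X=\sqrt{S/n}\,\xi_{i,n}$ with $u^2=SY_n^2/(4n)\ge512\Lambda$. The right side is then at most $\exp(e^{-\Lambda})\le\exp(1/(8kd))$.

Each stage has at most $\max(z,3k)\le3kr$ watched arms, and they are determined before the stage starts. Conditioning stage by stage gives $\mathbb Ee^{SW/4}\le e^r$. Since $r\le2\gamma h\le S\gamma/2^{14}$, Markov's inequality gives

$$\mathbb P(\mathcal E_2^c)\le e^{r-S\gamma/256}\le e^{-S\gamma/512}\le\tfrac12e^{-S\gamma/1024}.$$

The last step uses $S\gamma\ge S/h\ge2^{15}$. ∎

**Lemma B.3.** On $\mathcal E_1\cap\mathcal E_2$, the phase satisfies the stopping rule.

*Proof.* At the start of stage $n$, list the active arms as $i_1<i_2<\cdots$. This is the order of their true means. Let $u_n=i_q$ and $v_n=i_{q+1}$, and for an index $y$ put

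$$s_n(y)=|\{i\text{ active}:i\le y\}|-q.$$

Thus $s_n(y)\ge0$ if and only if $u_n\le y$. An acceptance lowers $q$ by one, so it cannot decrease $s(y)$. A rejection decreases $s(y)$ by one if the arm has index at most $y$, and otherwise leaves it unchanged.

Call stage $n$ *centered* if $u_n\le z$ and $v_n\ge a$. Call it *dense* if $s_n(z)>\lfloor n/4\rfloor$, and *sparse* otherwise.

Each step below has a mirror image under reflection, which exchanges acceptance with rejection, $u_n$ with $v_n$, $z$ with $a$, and $r$ with $r'$. The steps use $\mathcal E_2$ only for rejected arms of index at most $z$. Their mirror images use it only for accepted arms. Both kinds are watched, so the mirror images also hold.

**Step 1: Thresholds.** Let $o=\lfloor n/2\rfloor-\lfloor n/8\rfloor+1$. We claim that in stage $n$,

$$
\text{every rejected arm has }\ \hat\mu\le\mu_{i_{q+o}}+Y_n/4, \tag{8}
$$

$$
\text{every accepted arm has }\ \hat\mu\ge\mu_{u_n}-Y_n/4. \tag{9}
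$$

For (8), the $q+\lfloor n/2\rfloor+1$ largest estimates are all at least the estimate of any rejected arm. By $\mathcal E_1$, at least $q+o$ of them have error at most $Y_n/4$. One of these belongs to an arm of index at least $i_{q+o}$.

For (9), at least $q-\lfloor n/8\rfloor\ge q-\lfloor n/2\rfloor$ of the arms $i_1,\dots,i_q$ have estimates at least $\mu_{u_n}-Y_n/4$.

Checking $n=1,2,4$ and the powers of two $n\ge8$ also gives

$$
o-\lfloor n/4\rfloor\ge w_n,\qquad \lfloor n/4\rfloor-\lfloor n/8\rfloor+1\ge w_n,\qquad o-\lfloor n/8\rfloor-1\ge w_n\ \ (n\ge2). \tag{10}
$$

**Step 2: The sparse stages together reject fewer than $r$ arms of index at most $z$.** In a sparse stage that rejects an arm, $i_{q+\lfloor n/4\rfloor+1}>z$. So $i_{q+o}\ge z+w_n$ by (10).

Suppose arms $j_1<\dots<j_r\le z$ are all rejected in sparse stages. Then $j_l\le k+l-1$. If $j_l$ is rejected in stage $n$, then (7) and the definition of $H^{(l)}$ give

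$$
\mu_{j_l}-\mu_{i_{q+o}}\ \ge\ \mu_{k+l-1}-\mu_{k+l-1+w_n}\ \ge\ \max\Big\{Y_n,\sqrt{n/(8H^{(l)})}\Big\}.
$$

By (8), $|\xi_{j_l,n}|$ is at least half of this maximum. So arm $j_l$ contributes at least $1/(32H^{(l)})$ to $W$. Summing over $l$ and using Lemma B.1 gives $W\ge\gamma/64$, contradicting $\mathcal E_2$.

**Step 3: If a stage $n\ge2$ is centered and dense, then stage $n/2$ is dense and $u_{n/2}\le u_n$.** Let $j=i_{q+\lfloor n/8\rfloor+1}$. We have $j\ge v_n\ge a$. Density gives $i_{q+\lfloor n/4\rfloor+1}\le z$, so $j+w_n\le z+1$ by (10). By (6) and (7),

$$\mu_j-\mu_{j+w_n}\ge\max\{w_n\varepsilon,Y_n\}.$$

If this stage rejects any arm, then $i_{q+o}\ge j+w_n$ by (10). By (8), a rejected arm of index at most $j$ would therefore have an error of absolute value at least $\max\{w_n\varepsilon,Y_n\}/2$. It would contribute at least $w_n^2\varepsilon^2/(4n)\ge\gamma/64$ to $W$, which is impossible.

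So no arm of index at most $j$ is rejected. Consequently,
$$s_{n/2}(z)\ge s_{n/2}(j)\ge s_n(j)=\lfloor n/8\rfloor+1,\qquad s_{n/2}(u_n)\ge s_n(u_n)=0.$$
These are the two claims.

**Step 4: Every stage is centered.** The first stage has $u=k\le z$ and $v=k+1\ge a$. Suppose that stage $n\ge2$ and all earlier stages are centered.

If one of these stages is dense, then repeated use of Step 3 shows that stage $n/2$ is dense, so $u_{n/2}\le z$. If all are sparse, then $s(z)$ started at $r-1$ and has decreased by at most $r-1$, by Step 2. Again $u_{n/2}\le z$. The mirror argument gives $v_{n/2}\ge a$.

**Step 5: The intervals are separated.** Consider an arm rejected in stage $n$ and an arm accepted in stage $n'$. By reflection, we may assume $n'\le n$. That is, the acceptance occurs in the same stage or later.

Put $y=z$ if stage $n$ is sparse, and $y=v_n-1$ if it is dense. In both cases $a-1\le y\le z$ and, by (10), $i_{q+o}\ge y+w_n$ in stage $n$.

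Moreover, $u_{n'}\le y$. In the sparse case this is Step 4. In the dense case, Steps 3 and 4 give $u_{n'}\le u_n\le v_n-1$.

By (7) and (8), the rejected arm has estimate at most $\mu_y-3Y_n/4$. By (9), the accepted arm has estimate at least $\mu_y-Y_{n'}/4\ge\mu_y-Y_n/4$. The second estimate therefore exceeds the first by at least $Y_n/2$. Finally,

$$b_{n'}\le b_n=\frac1{128}\sqrt{n/h}\le Y_n/32,$$

so the accepted arm's interval lies strictly above the rejected arm's interval. ∎

### B.3. Proof of the Quantile Bound (3)

Since $\mu_1-\mu_K\le1$, we have $H\ge\max(k+1,K-k+1)\ge K/2+1$. Hence $T\ge HL\ge\max(K,4.6)$.

Let $L'=L+\ln(k\ln T)$ and $T'=\mathcal T(L',B)$. Then $T\le T'\le(L'/L)T\le T^3$.

Let $m$ be the first phase with $S_m\ge2^{18}T'$. Since $S_1<2K$, we have $m\ge2$ and $S_m<2^{19}T'$. Both $d$ and $m$ are at most $\log_2S_m\le19+3\log_2T\le18\ln T$. Therefore

$$
\Lambda_m\le L+\ln\big(8\cdot18^3\,k\,(\ln T)^3\big)\le3L'+11\le8L'.
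$$

It follows that $\mathcal T(\Lambda_m,B)\le8T'\le S_m/2^{15}$. By Proposition 2.4 with $\Lambda_m$ in place of $L$, the right side of (2) is at most $e^{-32B}\le\beta$. Thus $\tau\le4dS_m\le2^{21}dT'$ with probability at least $1-\beta$, under every labeling. ∎

## C. Proof of Proposition 4.3

**(1)** The bound $G\le H_2$ follows from Proposition 2.4. For the other bound, write $H_2=n/\Delta^2$ with $\Delta=\mu_1-\mu_n$, and let $m=\lfloor n^{1/3}\rfloor\le n/2$. For $i\le m$,
$$1/H^{(i)}\le\Delta^2/(n-i+1)\le2/H_2.$$
Some $r\le m$ has $g_r\le\Delta/m$. Since $m\ge n^{1/3}/2$,
$$1/G\le c_r+g_r^2\le(2m+n/m^2)/H_2\le6K^{1/3}/H_2.$$

**(2)** For $r\le m$, we have $g_r\ge1/(2m)$ and $H^{(r)}\le\max(8m^2,4K)=4K$. For $r>m$, it follows that $c_r\ge m/(4K)=1/(4m^2)$. Hence $\mathcal T\le4KL+4m^2B$ and $G\le4m^2$. The term $r=1$ gives $\mathcal T\ge KL+4m^2B$.

**(3)** Constants here depend on $\alpha$, and we may assume $K$ is large. We have $g_r\asymp r^{\alpha-1}K^{-\alpha}$. For $r_*=\lceil K^{(1-2\alpha)/(3-2\alpha)}\rceil$, this gives

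$$g_{r_*}^{-2}\asymp K/r_*\asymp K^{2/(3-2\alpha)}\le K.$$

Let $r\le r_*$. In the maximum defining $H^{(r)}$, the terms with $n\le2r$ are $O(g_r^{-2})=O(K)$. The terms with $n>2r$ are of order $n^{1-2\alpha}K^{2\alpha}$. Thus $H^{(r)}\asymp K$ and $c_{r_*}\asymp r_*/K$.

For the upper bound on $\mathcal T$, use the first entry of the minimum when $r\le r_*$ and the second when $r>r_*$. For the lower bound, use the terms $r=1$ and $r=r_*$.

**(4)** Take a large staircase instance with $K$ arms, multiply its means by $K^{-1/12}\le1/2$, and add one arm of mean 1. The new instance has $K\le H_2\le4(K+1)$ and $H^{(2)}\ge K^{7/6}$. It also has $G\le4K^{5/6}$, by the bound on $G$ in (2) and because $g_1\ge1/2$.

At $B=K^{1/6}L$, the term $r=2$ gives $\mathcal T\ge\min(K^{7/6}L,KB)=K^{7/6}L$, whereas $H_2L+GB=O(KL)$. ∎
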